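\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Random Laguerre Cells under the Monge Cost:\\
Near-optimal Diameter Bounds and the Consistency of\\
Bayesian Dynamic Programming}
\author{Claude}
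\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport a $d$-dimensional distribution optimally to $N$ of its own samples, with
the distance as cost. This divides space into $N$ Laguerre cells of equal mass.
Han, He and Liu base their convergence theory for Bayesian dynamic programming on
the unproved assertion that the largest cell diameter tends to zero. The usual
bounds on the longest displacement of an optimal map need a strictly convex cost
and do not apply. We prove the assertion for every positive density on a convex
body of dimension $d\ge3$. For the uniform distribution on the torus we then find
the rate: when $d\ge9$, the largest diameter is $N^{-1/d}$ up to a power of
$\log N$. The logarithmic factor is anomalous. When $d\ge6$, the largest diameter
is at least of order $N^{-1/d}(\log N)^{1/(d-2)}$, which exceeds the bottleneck
transport distance by an unbounded factor. The main tool is a deterministic
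ellipticity estimate for the Hessian of semi-discrete Monge transport, uniform
over all positions of the sites. It also gives a polynomial rate for every
$d\ge3$, and the bound $O(N^{-1-2/d})$ on the variance of the empirical $W_1$
distance for $d\ge5$.

\noindent\textbf{Keywords}: Laguerre tessellation, optimal transport, random
matching, Kantorovich potential, Bayesian dynamic programming, coherent risk
measures.
\end{abstract}

\section{Introduction}

Bayesian approaches to robust reinforcement learning apply a risk measure to a
posterior distribution over transition kernels. In computation, the posterior is
replaced by $N$ samples. To justify this step for general coherent risk measures,
\citet{han} partition the space of kernels into $N$ cells of equal posterior mass,
one for each sample. Their partition solves an optimal transport problem whose
cost is the distance itself, the original cost of Monge. This choice places every
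sample inside its own cell. Their Lemma~2 asserts that the largest cell diameter
tends to zero almost surely. The lemma is stated without proof, and the proofs of
their Theorems~3 and~4, on the consistency of the Bellman estimator and the
convergence of the algorithm, depend on it.

The assertion raises a basic question about random optimal transport: how far does
the optimal Monge map move the point that it moves farthest? The average
displacement is of order $N^{-1/d}$. For a strictly convex cost, a small average
forces a small maximum, because one long move can be replaced profitably by many
short ones. For the Monge cost this argument fails. Moving one book to the far end
of a shelf costs exactly as much as shifting every book by one place. A cell of
mass $1/N$ could therefore be a needle of macroscopic length.

We make three contributions. First, we prove the assertion for every positive
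density in dimension $d\ge3$ (Theorem~\ref{thm:general}). This covers every Markov
decision process (MDP) with at least two states and two actions. Second, we show
that the weights of the tessellation respond to perturbations through a discrete
elliptic equation, whose Green function obeys Euclidean size bounds for
\emph{every} configuration of sites (Proposition~\ref{prop:green}). Third, for the
uniform distribution on the torus, we determine the largest diameter
$\mathcal D_N$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
For $d\ge9$, in probability,
\[
 N^{-1/d}(\log N)^{1/(d-2)}\ \lesssim\ \mathcal D_N\ \lesssim\
 N^{-1/d}(\log N)^{12/(2d-17)} .
\]
There are transport maps whose longest displacement has order
$N^{-1/d}(\log N)^{1/d}$. Thus the Monge map is within logarithms of the best
possible, but not within a constant.

\subsection{Literature}

The average cost of random matching has been studied since \citet{dudley} and
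\citet{akt}. For its limit in dimension $d\ge3$, see \citet{dobric} and
\citet{barthe}. \citet{shor} and \citet{trillos} show that the smallest achievable
maximal displacement, the bottleneck distance, has order $(\log N/N)^{1/d}$ for
$d\ge3$. Their maps need not minimize the average cost.

For the cost $|x-y|^p$ with $p>1$, \citet{bouchitte} bound the longest
displacement of the optimal map in terms of its cost. \citet{ambrosio} and
\citet{goldman} describe the optimal map much more finely for $p=2$; see also
\citet{lachieze}. These arguments use strict convexity. \citet{holroyd} study
minimal matchings of Poisson processes for general powers, including $p=1$, and
\citet{devroye} study ordinary Voronoi cells, which are determined locally. We
know of no earlier bound that tends to zero for the longest displacement at $p=1$.

Equal-mass tessellations for the Monge cost are constructed by \citet{geiss} and
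\citet{hartmann}. The view of the semi-discrete Hessian as a graph Laplacian,
controlled by isoperimetry, appears in \citet{kitagawa} for smooth costs. What is
new here is a bound with no dependence on the number or the separation of the
sites.

We borrow several methods. The truncation argument for the Green function is that
of \citet{stampacchia}. The upper bound follows the strategy of \citet{gloria} in
stochastic homogenization, which combines Green function estimates, a spectral gap
and a self-improving moment inequality. The passage from a spectral gap to moments
is standard \citep{aida}. Theorem~\ref{thm:general} uses localization and gluing
in the manner of \citet{dalmaso} and \citet{barthe}. The lower bound plants a rare
configuration that forces a long cell, as \citet{chatterjee} do for gravitational
allocation, and it ends with the second moment method for mixtures
\citep{ingster}.

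\section{Preliminaries and Problem Formulation}

Throughout, $d\ge3$, $N$ is large, and $|\cdot|$ denotes the Euclidean norm or
Lebesgue measure. Constants $c,C>0$ depend only on $d$ unless stated otherwise.
We write $\osc g=\sup g-\inf g$ and $\langle\nu,g\rangle=\int g\dd\nu$.

\paragraph{Equal-mass Laguerre Tessellation.}
Let $\mathscr P\subset\R^d$ be a compact convex set with nonempty interior. Let
$\chi$ be a distribution on $\mathscr P$ whose density $f$ is positive almost
everywhere, and let the \emph{sites} $X_1,X_2,\dots$ be independent with law
$\chi$. For $w\in\R^N$ put
\[
 \varphi(x)=\min_{i\le N}\{|x-X_i|-w_i\},\qquad
 D_i=\{x\in\mathscr P:\ |x-X_i|-w_i=\varphi(x)\}.
\]
We choose $w$ so that $\chi(D_i)=1/N$ for all $i$. Such weights are obtained by
maximizing the concave function $\int\varphi\dd\chi+N^{-1}\sum_iw_i$
\citep{geiss,hartmann}. Our object of study is
\[
 \mathcal D_N=\max_{i\le N}\diam(D_i).
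\]

\paragraph{Kantorovich Potential.}
By the triangle inequality, $D_i$ is star-shaped about $X_i$, and
\begin{equation}\label{eq:ray}
 \varphi(x)-\varphi(X_i)=|x-X_i|\qquad(x\in D_i).
\end{equation}
In particular $\mathcal D_N\le2\osc\varphi$. By \eqref{eq:ray}, the
\emph{potential} $\varphi$ maximizes $\int g\dd\chi-N^{-1}\sum_ig(X_i)$ over
$1$-Lipschitz functions $g$. The maximum is the distance $W_1(\chi_N,\chi)$ to the
empirical measure $\chi_N$. Any other maximizer also satisfies \eqref{eq:ray}, so
it differs from $\varphi$ by a continuous function with finitely many values.
Hence the maximizer is unique up to a constant.

\paragraph{Periodic Model.}
The rates concern the uniform distribution on the unit torus, with the geodesic
distance. In Section~\ref{sec:det} and in the corresponding proofs we dilate by
$L=N^{1/d}$. We then work on $\T=\R^d/L\mathbb Z^d$, where the cells have volume
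one, and we normalize $\int_\T\varphi=0$. We draw the cells in $\R^d$, using the
periodic copies of the sites. Each cell lies in the cube of side $L$ centred at
its site.

\paragraph{Empirical Processes.}
For a law $\mu$ on a subset of $\R^d$ of diameter $r$, one has
$\E W_1(\mu_n,\mu)\le Crn^{-1/d}$ \citep{dudley,fournier}. Let $\xi$ be a Poisson
or binomial point process minus its mean measure. Let $E$ be a set of diameter at
most $r$ that contains $\lambda$ points on average. Conditioning on the number of
points in $E$ gives
\begin{equation}\label{eq:dudley}
 \E\sup\Big\{\Big|\int_Eh\dd\xi\Big|:\ h\text{ is $2$-Lipschitz},\ |h|\le H
 \text{ on }E\Big\}\le Cr\lambda^{1-1/d}+H\lambda^{1/2}.
\end{equation}

\section{Theoretical Results for Laguerre Tessellations}\label{sec:det}

This section is deterministic. To interpolate between configurations, we allow
slightly more general data on $\T$. An \emph{admissible problem} consists of
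distinct sites, masses $m_i\in(0,1]$ of which all but at most two equal $1$, and a
smooth density $f$ with $1/2\le f\le2$ and $\int f=\sum_im_i=N$. The weights solve
$\int_{D_i}f=m_i$. The \emph{standard problem} has $f\equiv1$ and $m_i\equiv1$.

\subsection{Linearized Equation}

Let $u=\nabla\varphi$, which equals $u_i(x)=(x-X_i)/|x-X_i|$ on $D_i$. We write
$j\sim i$ for the faces $\Sigma_{ij}$ of $D_i$, where $X_j$ is the copy of a site
on the other side. Let $\Sigma$ be the union of the faces in $\T$, and let $[a]$
be the jump of a function $a$ across a face. Define
\[
 \cE(a,b)=\int_\Sigma\frac{[a][b]}{|[u]|}\,f,\qquad
 c_{ij}=\int_{\Sigma_{ij}}\frac{f}{|u_i-u_j|},
\]
with respect to surface measure. We identify a vector $(a_i)$ with the function
equal to $a_i$ on $D_i$, and call it \emph{cellwise constant}. On such functions
$\cE$ is the Dirichlet form of a network with conductances $c_{ij}$.

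\begin{lemma}\label{lem:diff}
In an admissible problem the weights, modulo constants, are $C^1$ functions of the
sites, the masses and any smooth parameter in $f$. Along a variation of these
data, $\dot\varphi=-(\dot w+u\cdot\dot X)$, and for every cellwise constant $a$,
\begin{equation}\label{eq:lin}
 \cE(\dot w+u\cdot\dot X,a)=\sum_i\dot m_ia_i-\int a\dot f .
\end{equation}
\end{lemma}

The next result says that the network conducts at least as well as the lattice
$\mathbb Z^d$. A thin cell has a large surface. However, the rays on the two sides
of its faces are then nearly parallel, which increases the conductances enough to
compensate.

\begin{proposition}[Lower ellipticity]\label{prop:green}
Consider an admissible problem. Let $\int\zeta=0$, $\int|\zeta|\le2$ and
$|\zeta|\le C\ell^{-d}$. Let $v$ be cellwise constant with median zero, and
suppose that
\begin{equation}\label{eq:adjoint}
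 \cE(v,a)=\int\zeta a\quad\text{for all cellwise constant }a.
\end{equation}
If $\ell\ge1$, then $\|v\|_\infty\le C\ell^{2-d}$ and $\int|v|\le CL^2$. If
$d\ge5$, then $\int v^2\le C(\ell^{4-d}+\ell^{2-d})$ for every $\ell>0$.
\end{proposition}

In the other direction we lose a power of the largest radius. The exponent stays
bounded as $d$ grows, and this will let us absorb the loss. Put
\[
 R=1+\osc\varphi,\qquad \kappa=3+\frac2{d-1}.
\]

\begin{proposition}[Upper ellipticity]\label{prop:upper}
In the standard problem, $\sum_{j\sim i}c_{ij}|X_i-X_j|^2\le CR^\kappa$ for
every $i$.
\end{proposition}

\subsection{Stability Analysis}

For $x\in\T$ and $1\le\ell\le L/4$, let $\zeta^0_x$ be a smooth probability
density supported in the ball $B(x,\ell)$ and bounded by $C\ell^{-d}$. Put
\[
 \zeta_x=\zeta_x^0-1/N,\qquad F_x=\int\zeta_x\varphi .
\]
Then $|F_x-\varphi(x)|\le\ell$. Hence, for a fixed $1$-net $G\subset\T$ with at
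most $CN$ points,
\begin{equation}\label{eq:net}
 R\le C\ell+2\max_{x\in G}|F_x| .
\end{equation}

\begin{corollary}\label{cor:stab}
Let $\varphi,\varphi'$ be the potentials of two standard problems that differ in
$M$ sites. Then $\osc(\varphi-\varphi')\le CM^{1/(d-1)}$. If $M=1$ and $d\ge5$,
then $\int_\T(\varphi-\varphi')^2\le C$.
\end{corollary}

\begin{lemma}\label{lem:sens}
Let $d\ge5$, and let $K$ be the largest number of sites in a closed unit ball. In
the standard problem,
\[
 \sum_i(1+|X_i-x|)^2\,|\nabla_{X_i}F_x|^2\le CK^4R^{2\kappa}\ell^{4-d}.
\]
\end{lemma}

\section{Random Laguerre Tessellations}

The statements in this section are in the original units.

\subsection{Convergence Analysis}

\begin{theorem}[Vanishing diameters]\label{thm:general}
For every $d\ge3$ and every density that is positive almost everywhere on
$\mathscr P$, we have $\mathcal D_N\to0$ almost surely.
\end{theorem}

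The density may be unbounded and may approach zero, as Dirichlet densities do. The
proof shows that a potential with slope near one on a set of positive volume has
too little freedom left to exploit the local fluctuations of the sample.

\subsection{Estimator for the Bellman Operator}

In \citet{han}, $\mathscr P$ is the set of transition kernels. Its dimension is
$d=|\mathcal S||\mathcal A|(|\mathcal S|-1)$, so $d\ge4$ when
$|\mathcal S|,|\mathcal A|\ge2$. Theorem~\ref{thm:general} then proves their
Lemma~2 for the Euclidean norm. Their Bellman operator is
\[
 \mathcal J_aV(s)=\beta_{p\sim\chi}\big(\sigma(c(s,a,\cdot)+\gamma V,\,
 p(\cdot|s,a))\big),\qquad |c|\le\bar C .
\]
Here $\sigma$ is the inner risk mapping, assumed $B_\sigma$-Lipschitz in its
second argument for the $\ell^1$ norm, and $\beta$ is the outer risk measure. Let
$\hat{\mathcal J}_a$ be the same operator with $\chi_N$ in place of $\chi$.

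\begin{corollary}\label{cor:bellman}
Let $|\mathcal S|,|\mathcal A|\ge2$. Simultaneously for all $s,a$, all $V$ with
$\|V\|_\infty\le\bar C/(1-\gamma)$, and all law-invariant, monotone and
translation-equivariant $\beta$,
\[
 |\hat{\mathcal J}_aV(s)-\mathcal J_aV(s)|\le B_\sigma\sqrt{|\mathcal S|}\,
 \mathcal D_N\longrightarrow0\quad\text{almost surely}.
\]
\end{corollary}

Consistency alone could also be obtained from other couplings. The corollary shows
that the partition proposed by \citet{han} does deliver it.

\subsection{Rate Analysis for the Uniform Distribution}

From now on $\chi$ is uniform on the unit torus and $\int\varphi=0$.

\subsubsection{Upper Bounds}

\begin{theorem}[Typical fluctuations]\label{thm:var}
If $d\ge5$, then $\E\varphi(x)^2\le CN^{-2/d}$ for every $x$, and
$\Var W_1(\chi_N,\chi)\le CN^{-1-2/d}$.
\end{theorem}

For comparison, bounded differences give only $\Var W_1=O(N^{-1})$.

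\begin{theorem}[Diameter bound]\label{thm:upper}
Each of the following holds with probability at least $1-N^{-3}$.
\begin{itemize}
\item[(1)] If $d\ge3$, then
$\mathcal D_N\le2\osc\varphi\le C\,(N^{2/d-1}\log N)^{1/(2d)}$.
\item[(2)] If $d\ge9$, then
$\mathcal D_N\le2\osc\varphi\le CN^{-1/d}(\log N)^{12/(2d-17)}$.
\end{itemize}
\end{theorem}

\subsubsection{Lower Bound}

At unit intensity, an empty ball of radius $\ell$ has probability
$\exp(-\Theta(\ell^d))$. Such balls account for the order of the bottleneck
distance. The Monge map has a more probable way to produce a cell of length
$\ell$. A slight excess of sites in one half of a tube, with a matching deficit in
the other half, drives the slope of $\varphi$ along the tube towards one. This
keeps the transport rays nearly parallel to the axis, so that a stronger
perturbation in a thinner tube can no longer be relieved sideways. A whole
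sequence of such tubes has relative entropy only $O(\ell^{d-2})$.

\begin{theorem}[Anomalously long cells]\label{thm:lower}
Let $d\ge6$. For every $\theta>0$ there is $c_\theta>0$ such that
\[
 \liminf_{N\to\infty}\Prob\Big(\mathcal D_N\ge c_\theta
 N^{-1/d}(\log N)^{1/(d-2)}\Big)\ge1-\theta .
\]
In particular, $\mathcal D_N/(\log N/N)^{1/d}\to\infty$ in probability.
\end{theorem}

The powers of the logarithm in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not
match, and we expect the lower one to be correct. For $3\le d\le8$ we prove only
the polynomial bound in Theorem~\ref{thm:upper}(1). We do not treat $d=2$, and we
give no rate for non-uniform densities or for domains with boundary.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:diff}]
For two distinct copies of sites put $z=X_j-X_i$ and $k=w_j-w_i$. If $|k|\ge|z|$,
the cell with the smaller weight lies in a half-line. All masses are positive, so
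$|k|<|z|$. For a unit vector $e$, the point $X_i+\rho e$ belongs to $D_i$ exactly
when $\rho+k\le|\rho e-z|$ for all $j$, that is, when
\begin{equation}\label{eq:polar}
 2\rho\,(z\cdot e+k)\le|z|^2-k^2\quad\text{for all }j .
\end{equation}
So the reciprocal of the radial function of $D_i$ is the maximum of the affine
functions $e\mapsto2(z\cdot e+k)/(|z|^2-k^2)$. Locally in the data only finitely
many of them matter. They are pairwise distinct, since
$(z,k)\mapsto(z,k)/(|z|^2-k^2)$ is an involution. Hence the maximizing index is
unique for almost every $e$. In polar coordinates, dominated convergence shows
that $\int_{D_i}f$ is a $C^1$ function of the weights and the data.

The face $\Sigma_{ij}$ lies in the zero set of $(|x-X_i|-w_i)-(|x-X_j|-w_j)$. The
gradient of this function is $u_i-u_j$, which is nonzero there because $|k|<|z|$.
The face therefore moves outwards with normal velocity $(b_i-b_j)/|u_i-u_j|$,
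where $b_i=\dot w_i+u_i\cdot\dot X_i$. Differentiate $\int_{D_i}f=m_i$, multiply
by $a_i$ and sum over $i$ to get \eqref{eq:lin}. A cellwise constant $a$ with
$\cE(a,a)=0$ has no jumps and is constant. Thus the implicit function theorem
applies to the weights modulo constants.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:green}]
The outer normal of $D_i$ on $\Sigma_{ij}$ is $n=(u_i-u_j)/|u_i-u_j|$. Since $u_i$
and $u_j$ are unit vectors, $|[u]|=2u_i\cdot n$. The divergence theorem gives
\begin{equation}\label{eq:div}
 \int_{\partial D_i}|[u]|=2\int_{D_i}\frac{d-1}{|x-X_i|}\dd x\le C|D_i|^{1-1/d},
 \qquad\int_{\partial D_i}|x-X_i|\,|[u]|=2d\,|D_i| .
\end{equation}
The inequality holds because, for a given volume, the integral is largest for a
ball centred at $X_i$.

Let $s_k=2^{-k}N$ and $t_k=\inf\{t\ge0:|\{v>t\}|\le s_k\}$, so that $t_1=0$. Fix
$k\ge1$ and write $s=s_k$, $h=t_{k+1}-t_k$ and $a=\min\{(v-t_k)^+,h\}$. Since $a$
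is a nondecreasing $1$-Lipschitz function of $v$,
\[
 \cE(a,a)\le\cE(v,a)=\int\zeta a\le Ch\min\{1,s\ell^{-d}\}.
\]
For $0<t<h$, the set $\{a>t\}$ has volume between $s/2$ and $s\le N/2$. The coarea
formula and the isoperimetric inequality on $\T$ give
$\int_\Sigma|[a]|\ge chs^{1-1/d}$.

On the other hand, $a$ jumps only on faces of cells with $v_i>t_k$. These cells
have total volume at most $s$, and all but two have volume in $[1/2,2]$. By the
Cauchy--Schwarz inequality and \eqref{eq:div},
\[
 \Big(\int_\Sigma|[a]|\Big)^2\le C\,\cE(a,a)\,(s+s^{1-1/d}).
\]
Combining the three estimates,
\[
 t_{k+1}-t_k\le C\,(s_k^{2/d-1}+s_k^{1/d-1})\min\{1,s_k\ell^{-d}\}.
\]
Summing the geometric series gives
$t_{k+1}\le C(s_k+\ell^d)^{2/d-1}+C(s_k+\ell^d)^{1/d-1}$. Now use
$\sup v\le\sup_kt_k$ and $\int(v^+)^q\le\sum_ks_kt_{k+1}^q$ for $q=1,2$. The same
argument applies to $-v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
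Fix a face $\Sigma_{ij}$, with $z$ and $k$ as in \eqref{eq:polar}, and put
$\theta^2=1-k^2/|z|^2$. All cells have radius at most $R$, so $|z|\le2R$. To bound
$\theta$ from below we may assume $k\ge0$, by symmetry. For
$X_i+\rho e\in D_i$ and $\hat z=z/|z|$, inequality \eqref{eq:polar} gives
\[
 \rho(1+\hat z\cdot e)\le\tfrac12|z|\theta^2+\rho(1-k/|z|)\le2R\theta^2 .
\]
Hence $\rho^2(1-(\hat z\cdot e)^2)\le4R^2\theta^2$. So $D_i$ lies in a cylinder of
length $2R$ and radius $2R\theta$. Since $|D_i|=1$, we get
$\theta^{-2}\le CR^{2d/(d-1)}$.

At a point $x$ of the face, let $\rho_i=|x-X_i|$ and $\rho_j=|x-X_j|$. Then
$z=\rho_iu_i-\rho_ju_j$ and $k=\rho_j-\rho_i$, so
$|z|^2\theta^2=\rho_i\rho_j|[u]|^2$. Therefore
\[
 \frac{|z|^2}{|[u]|}=\frac{\rho_i\rho_j|[u]|}{\theta^2}\le CR^\kappa\rho_i|[u]| .
\]
Integrate over $\partial D_i$ and use the second identity in \eqref{eq:div}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stab}]
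To replace a site $X_1$ by $X_{1'}$, give them masses $1-\tau$ and $\tau$, for
$0<\tau<1$. These problems are admissible. Their potentials converge uniformly at
both endpoints, by the Arzel\`a--Ascoli theorem and uniqueness of the maximizer.
Let $v$ solve \eqref{eq:adjoint} for $\zeta_x$. By \eqref{eq:lin},
\[
 |\partial_\tau F_x|=|\cE(v,\dot w)|=|v_{1'}-v_1|\le C\ell^{2-d}.
\]
Replacing the $M$ sites one at a time gives
$\osc(\varphi-\varphi')\le C\ell+CM\ell^{2-d}$. Take $\ell=M^{1/(d-1)}$. If this
exceeds $L/4$, the claim is trivial.

By \eqref{eq:lin}, $\dot w$ itself solves \eqref{eq:adjoint} with
$\zeta=\one_{D_{1'}}/\tau-\one_{D_1}/(1-\tau)$. For $d\ge5$, apply
Proposition~\ref{prop:green} with $\ell^d=\min\{\tau,1-\tau\}$. It gives
$\|\partial_\tau\varphi\|_{L^2}\le C\min\{\tau,1-\tau\}^{1/d-1/2}$, which is
integrable in $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sens}]
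Write $\zeta=\zeta_x$, $F=F_x$ and $\omega_i=1+|X_i-x|$. Let $v$ solve
\eqref{eq:adjoint} with median zero. When the sites move, \eqref{eq:lin} gives
\[
 \dot F=-\cE(v,\dot w)-\int\zeta\,u\cdot\dot X
 =\cE(v,u\cdot\dot X)-\int\zeta\,u\cdot\dot X .
\]
Hence
\begin{equation}\label{eq:grad}
 |\nabla_{X_i}F|\le\sum_{j\sim i}c_{ij}|v_i-v_j|+\int_{D_i}|\zeta| .
\end{equation}

(1) \emph{Weighted energy.} On $\Sigma_{ij}$ we have
$[v][\omega^2v]=[\omega v]^2-v_iv_j[\omega]^2$ and $|[\omega]|\le|X_i-X_j|$. Test
\eqref{eq:adjoint} with $\omega^2v$ and use Proposition~\ref{prop:upper}:
\[
 \cE(\omega v,\omega v)\le\int|\zeta|\,\omega^2|v|+CR^\kappa\int v^2 .
\]
On the support of $\zeta^0_x$ we have $\omega\le C(\ell+R)$, and everywhere
$\omega\le CL$. By Proposition~\ref{prop:green}, the first term on the right is at
most $C(\ell+R)^2\ell^{2-d}+CL^{4-d}$, and the second is at most
$CR^\kappa\ell^{4-d}$. Since $\omega_i[v]=[\omega v]-v_j[\omega]$, we obtain
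\begin{equation}\label{eq:weighted}
 \sum_i\omega_i^2\sum_{j\sim i}c_{ij}(v_i-v_j)^2\le CR^\kappa\ell^{4-d}.
\end{equation}

(2) \emph{Separated sites.} Call two sites \emph{close} if their distance is at
most $1/K$, and set
\[
 I_i=\sum_{j\sim i,\ j\text{ not close to }i}c_{ij}|v_i-v_j|+\int_{D_i}|\zeta| .
\]
By Proposition~\ref{prop:upper}, the conductances in this sum add up to at most
$CK^2R^\kappa$. Also $\int\omega^2\zeta^2\le CR^2\ell^{2-d}$. The Cauchy--Schwarz
inequality and \eqref{eq:weighted} give
\begin{equation}\label{eq:I}
 \sum_i\omega_i^2I_i^2\le CK^2R^{2\kappa}\ell^{4-d}.
\end{equation}

(3) \emph{Close sites.} A connected component $\mathcal C$ of the closeness graph
has at most $K$ sites, since any $K+1$ connected sites lie in a unit ball. So
$\omega$ varies by at most a factor $2$ on $\mathcal C$. Fix $i\in\mathcal C$, and
sum the equations $\sum_{j\sim l}c_{lj}(v_l-v_j)=\int_{D_l}\zeta$ over the set
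$\{l\in\mathcal C:v_l\ge v_i\}$. Terms from close pairs inside this set cancel,
and terms from close pairs leaving it are positive. Therefore
\[
 \sum_{j\sim i,\ j\text{ close to }i}c_{ij}(v_i-v_j)^+\le\sum_{l\in\mathcal C}I_l .
\]
The same holds for the negative parts. By \eqref{eq:grad},
$|\nabla_{X_i}F|\le3\sum_{l\in\mathcal C}I_l$. Hence
$\sum_i\omega_i^2|\nabla_{X_i}F|^2\le CK^2\sum_i\omega_i^2I_i^2$, and
\eqref{eq:I} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For an integrable $f\ge0$ with bounded support, let $\xi_t$ be $tf\dd x$ minus a
Poisson process with that intensity. For a uniformly bounded class $\mathcal G$ of
$1$-Lipschitz functions put
\[
 S_t(f,\mathcal G)=t^{1/d-1}\,\E\sup_{g\in\mathcal G}\langle\xi_t,g\rangle .
\]
Adding a fixed constant to the functions does not change $S_t$. By superposition,
$S_t$ is subadditive in $f$. By \eqref{eq:dudley}, changing $f$ by $\eta$ in
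$L^1$, within a fixed bounded set, changes its upper and lower limits by
$O(\eta^{1-1/d})$.

On $Q=[0,1]^d$, with all functions understood to be $1$-Lipschitz and $0\le s\le1$,
define
\[
 c_*=\liminf_{t\to\infty}S_t(\one_Q,\{g=0\text{ on }\partial Q\}),\qquad
 \vartheta(s)=\inf_{\delta>0}\limsup_{t\to\infty}
 S_t(\one_Q,\{|g-sx_1|\le\delta\}).
\]
By scaling, the corresponding limits for a constant density $a$ on any cube $Q'$
are multiplied by $a^{1-1/d}|Q'|$.

(1) \emph{Lower bound on the optimal value.} Taking for $g$ the distance to the
union of $\partial Q$ and the Poisson points shows that $c_*>0$. Approximate $f$
in $L^1$ by a function that is constant on each of finitely many grid cubes inside
$\mathscr P$ and zero elsewhere. Glue functions that vanish on the boundaries of
these cubes. For the class $\mathcal L$ of $1$-Lipschitz functions on $\mathscr P$
that vanish somewhere, this gives
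\begin{equation}\label{eq:liminf}
 \liminf_{t\to\infty}S_t(f,\mathcal L)\ge c_*\int f^{1-1/d}.
\end{equation}

(2) \emph{$\vartheta(s)\le c_*$ for $s<1$.} Suppose $|g-sx_1|\le\delta$. Clip $g$
between the two $1$-Lipschitz functions $sx_1\pm(1-s)\dist(x,\partial Q)$. This
changes $g$ only in a layer of width $\delta/(1-s)$. By \eqref{eq:dudley}, for
each $\eta>0$ there is therefore $t_0$ with
\[
 S_{t_0}(\one_Q,\{g=sx_1\text{ on }\partial Q\})\ge\vartheta(s)-\eta .
\]
By reflection, the same holds with $-s$ in place of $s$ in the boundary condition.

Tile $\R^d$ with cubes of side $(t_0/t)^{1/d}$. Take the sawtooth function of
$x_1$ with slopes $s$ and $-s$ on alternate layers of tiles. In each tile inside
$Q$, replace it by the best function with the same boundary values. The result is
$1$-Lipschitz and uniformly $O(t^{-1/d})$. Its normalized expected value is at
least $\vartheta(s)-\eta-o(1)$. Clipping it between $\pm\dist(x,\partial Q)$ costs
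$o(1)$, again by \eqref{eq:dudley}. Hence $c_*\ge\vartheta(s)-\eta$.

(3) \emph{$\vartheta(s)\to\vartheta(1)=0$ as $s\to1$.} If $|g-x_1|\le\delta$, then
\[
 \int_Q|\nabla(g-x_1)|^2\le2\int_Q(1-\partial_1g)\le4\delta .
\]
Clip $g-x_1$ between $\pm\dist(x,\partial Q)$ and extend it by zero. The resulting
function $h$ has $|\nabla h|\le2$ and $\int|\nabla h|^2\le C\delta$. Moreover,
$\langle\xi_t,h\rangle=\int(\Gamma*\xi_t)\cdot\nabla h$, where $\Gamma$ is the
gradient of the Newtonian kernel, so that $|\Gamma(x)|=C|x|^{1-d}$.

Split $\Gamma$ at radius $\rho t^{-1/d}$. The near part of $\Gamma*\xi_t$ has
expected $L^1$ norm at most $C\rho t^{1-1/d}$. The far part has mean zero and
pointwise variance at most $C\rho^{2-d}t^{2-2/d}$. Thus
\[
 \limsup_{t\to\infty}S_t(\one_Q,\{|g-x_1|\le\delta\})
 \le C(\delta^{1-1/d}+\rho+\rho^{1-d/2}\delta^{1/2}).
\]
With $\rho=\delta^{1/d}$, this gives $\vartheta(s)\le C(1-s)^{1/d}$.

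(4) \emph{Potentials with a long ray.} Fix $\epsilon>0$. Let $\mathcal K$ be the
compact set of $\phi\in\mathcal L$ with $\phi(x)-\phi(y)=|x-y|\ge\epsilon$ for
some $x,y$. Choose $s_0<1$ such that $\vartheta\le c_*/2$ on $(s_0,1]$. For
$\phi\in\mathcal K$, the set $E=\{|\nabla\phi|>s_0\}$ has positive volume.
Otherwise $\phi$ would be $s_0$-Lipschitz on the convex set $\mathscr P$. Put
$\omega=c_*(1-\frac12\one_E)$, so that $\vartheta(|\nabla\phi|)\le\omega$.

Fix $\eta>0$. Almost every $x$ is a point of differentiability of $\phi$ and a
Lebesgue point of $f$ and $\omega f^{1-1/d}$. At such a point, every small enough
cube $Q'$ centred at $x$, with an edge parallel to $\nabla\phi(x)$, satisfies
$\int_{Q'}|f-f(x)|\le\eta|Q'|$ and
\[
 \inf_{\delta>0}\limsup_{t\to\infty}S_t(f(x)\one_{Q'},\{|g-\phi|\le\delta\})
 \le\int_{Q'}(\omega f^{1-1/d}+\eta).
\]
By the Vitali covering theorem, finitely many disjoint such cubes carry all but
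$\eta$ of the mass of $f$. Use subadditivity and continuity in $f$, and let
$\eta\to0$. Since $f>0$ almost everywhere,
\begin{equation}\label{eq:limsup}
 \inf_{\delta>0}\limsup_{t\to\infty}S_t(f,\{|g-\phi|\le\delta\})
 \le\int\omega f^{1-1/d}<c_*\int f^{1-1/d}.
\end{equation}

(5) \emph{Conclusion.} Cover $\mathcal K$ by finitely many neighbourhoods
$\{|g-\phi|\le\delta\}$ for which the strict inequality in \eqref{eq:limsup}
holds. For each of these classes, and for $\mathcal L$, replace the Poisson
process at $t=N$ by $X_1,\dots,X_N$. This changes the expected supremum by
$O(\sqrt N)=o(N^{1-1/d})$. By McDiarmid's inequality, a deviation of
$\eta N^{1-1/d}$ from the mean has probability $\exp(-\Omega(N^{1-2/d}))$, which
is summable. By \eqref{eq:liminf} and the Borel--Cantelli lemma, almost surely no
maximizer belongs to $\mathcal K$ for large $N$. Then \eqref{eq:ray} gives $\mathcal D_N\le2\epsilon$. Let $\epsilon\to0$ along a sequence.
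\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bellman}]
Let $p\sim\chi$, and let $p'$ be the site of its cell. Then $p'\sim\chi_N$, and
corresponding rows of $p$ and $p'$ differ by at most
$\sqrt{|\mathcal S|}\,\mathcal D_N$ in $\ell^1$. So the two inner risks differ by
at most $B_\sigma\sqrt{|\mathcal S|}\,\mathcal D_N$. Apply $\beta$ and use
Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
We work on $\T$. By translation invariance, the law of $\varphi(x)$ does not
depend on $x$, so $\E\varphi(x)=0$. Let $\varphi'$ be the potential after $X_1$ is
replaced by an independent copy $X_1'$. The Efron--Stein inequality and
Corollary~\ref{cor:stab} give
\begin{equation}\label{eq:second}
 \E\varphi(0)^2=\frac1N\int_\T\Var\varphi(x)\dd x
 \le\frac12\,\E\int_\T(\varphi-\varphi')^2\le C .
\end{equation}
Let $W=\int\varphi-\sum_i\varphi(X_i)$, and define $W'$ similarly. Optimality of
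$\varphi'$ gives $W-W'\le\varphi(X_1')-\varphi(X_1)$. Now $X_1'$ is independent of
$\varphi$, $X_1$ is independent of $\varphi'$, and
$\|\varphi-\varphi'\|_\infty\le C$. Hence $\Var W\le N\E((W-W')^+)^2\le CN$.
Finally, $W_1(\chi_N,\chi)=W/(NL)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on $\T$, where $\E F_x=0$.

(1) Let $W(s)$ be the maximum of $\int g\,(1+s\zeta_x)-\sum_ig(X_i)$ over
$1$-Lipschitz $g$. For $0\le s\le s_0=c\ell^{d-1}$, the density $1+s\zeta_x$ is
admissible. If $\varphi_s$ is its potential, then $W'(s)=\int\zeta_x\varphi_s$. By
\eqref{eq:lin}, $\partial_s\varphi_s$ solves \eqref{eq:adjoint}. So
$|W''|\le C\ell^{2-d}$ by Proposition~\ref{prop:green}. Thus $F_x$ is within
$C\ell$ of $(W(s_0)-W(0))/s_0$.

Moving one site changes this quotient by at most $CL/s_0$. By McDiarmid's
inequality and \eqref{eq:net}, with probability at least $1-N^{-3}$,
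\[
 R\le C\ell+CL\ell^{1-d}\sqrt{N\log N}.
\]
Take $\ell^d=L\sqrt{N\log N}$ and divide by $L$.

(2) For $X$ uniform on $\T$ and Lipschitz $h$, we claim that
\begin{equation}\label{eq:hardy}
 \Var h(X)\le C\,\E\big[|X-x|^2|\nabla h(X)|^2\big].
\end{equation}
This is scale invariant, so consider the unit cube centred at $x=0$. For compactly
supported $g$, the identity $d\int g^2=-2\int g\,y\cdot\nabla g\dd y$ gives
$\int g^2\le C\int|y|^2|\nabla g|^2$. Subtract from $h$ its mean outside
$B(0,1/4)$. Apply the last inequality to $h$ times a cutoff equal to one on
$B(0,1/4)$, and use the ordinary Poincar\'e inequality outside that ball. This
proves \eqref{eq:hardy}.

As a function of one site, $F_x$ is $C^1$ off a finite set, and its gradient is
bounded by Lemma~\ref{lem:sens}. So it is Lipschitz. Let $m$ be a median of $F_x$,
and let $p=\log N$. Tensorize \eqref{eq:hardy} and apply it to
$((F_x-m)^\pm)^{p/2}$. Each of these two variables vanishes with probability at
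least $1/2$, so its second moment is at most twice its variance. H\"older's
inequality, Lemma~\ref{lem:sens} and $\E F_x=0$ then give
\[
 \|F_x\|_p\le CpM\ell^{2-d/2},\qquad M=\|K^2R^\kappa\|_p ,
\]
where the norms are moments over the sample.

Put $b=d/2-1$. By \eqref{eq:net}, Markov's inequality and $N=e^p$,
\[
 \Prob(R>C\ell)\le(CpM\ell^{-b})^p\qquad\text{for all }\ell\ge1 .
\]
For $\ell>L/4$ this is trivial, because $R\le CL$. When $d\ge9$ we have
$b-\kappa\ge(2d-17)/4>0$. Set $q=p(b+\kappa)/2$. Since $q<pb$, integrating the
tail gives $\|R\|_q\le C(pM)^{1/b}$. Since $q>p\kappa$, H\"older's inequality
gives $M\le\|K\|_{Cp}^2\|R\|_q^\kappa$.

The variable $K$ is at most the maximum of $CN$ binomial variables with bounded
means, so $\|K\|_{Cp}\le Cp$. As $\|R\|_q$ is finite, we conclude that
\[
 \|R\|_q^{\,b-\kappa}\le Cp^3,\qquad\text{and so}\qquad
 \|R\|_q\le C(\log N)^{12/(2d-17)} .
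\]
Finally $\Prob(R>e\|R\|_q)\le e^{-q}\le N^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We work on $\T$, with $\ell\to\infty$ and $\ell\le\log N$. We construct a
perturbed sampling density under which a cell of radius of order $\ell$ is likely.
We then show that a randomly placed perturbation cannot be detected.

Near the origin write $x=(s,y)\in\R\times\R^{d-1}$. For a $1$-Lipschitz
$\varphi$, the function $\psi=s-\varphi$ satisfies
\begin{equation}\label{eq:psi}
 \psi(s',y')\ge\psi(s,y)-\frac{|y'-y|^2}{2(s'-s)}\qquad(s'>s).
\end{equation}
In particular, $\psi$ is nondecreasing in $s$.

(1) \emph{Parameters.} Let $C_0$ be a large constant depending only on $d$, and
let $\epsilon_*>0$ be small. For $\epsilon_1\in[\epsilon_*^2,\epsilon_*]$, put
$\epsilon_0=1$, $\epsilon_{k+1}=\epsilon_k^{1.1}$ for $k\ge1$, and
\[
 T_1=\epsilon_1^{-1.1},\qquad A=C_0T_1^{1/(d-1)},\qquad
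 T_k=A^d\epsilon_k^{-1.1}\ \ (k\ge2),\qquad r_k=\ell\sqrt{\epsilon_{k-1}} .
\]
As $\epsilon_1$ varies, the ranges of $T_n$ and $T_{n+1}$ overlap for $n\ge2$. So
for large $\ell$ we can choose $n\ge2$ and $\epsilon_1$ with $T_n=\ell/8$. Then
$r_k\ge\sqrt\ell$ for $k\le n$. Since $d\ge6$, we have $(d-1)/2\ge2.5$ and
$A^d\le C_0^d\epsilon_1^{-1.32}$. For small $\epsilon_*$ it follows that
$T_{k+1}\ge2T_k$ and
\begin{align}
 \sum_kT_kr_k^{d-1}&\le\ell^{d-1}\Big(T_1+A^d\sum_{k\ge1}\epsilon_k^{1.29}\Big)
 \le2T_1\ell^{d-1},\label{eq:mass}\\
 \sum_kT_kr_k^{(d-1)/2}&\le\ell^{(d-1)/2}
 \Big(T_1+A^d\sum_{k\ge1}\epsilon_k^{0.04}\Big)
 \le C(\epsilon_*)\,\ell^{(d-1)/2}.\label{eq:cost}
\end{align}

(2) \emph{Perturbed samples.} Put $\ell_k=(1+2^{-k})\ell$ and
$\ell_k'=(\ell_k+\ell_{k+1})/2$. Let $y_1=0$ and $B_k=B(y_k,r_k)\subset\R^{d-1}$,
and draw $y_{k+1}$ uniformly from $B_k$ using fresh randomness. Define
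\[
 U_k=[-\ell_k,\ell_k]\times B_k,\qquad
 \eta_k=\frac{T_k}{\ell_k}\operatorname{sign}(s)\one_{U_k},\qquad
 \eta=\sum_{k\le n}\eta_k .
\]
The tubes $U_k$ lie in $B(0,4\ell)$, and $|\eta|\le1/4$.

Start from a uniform sample. At step $k$, reflect each site $(s,y)\in U_k$ with
$s>0$ to $(-s,y)$, independently, with probability
$\eta_k/(1-\sum_{j<k}\eta_j)$. Given the tubes, the sites after step $k$ are
independent with density $(1-\sum_{j\le k}\eta_j)/N$. Let $\nu_k$ be Lebesgue
measure minus their counting measure, and let $\varphi_k$ be their potential. Put
$\psi_k=s-\varphi_k$ and $\xi_k=\nu_k-\sum_{j\le k}\eta_j$.

Apply \eqref{eq:second} and Chebyshev's inequality on a net of mesh $2^j\ell/8$ in
each shell $2^j\ell\le\ell+|x|<2^{j+1}\ell$. With probability $1-o(1)$, this gives
$|\varphi_0(x)|\le(\ell+|x|)/4$ for all $x$. By \eqref{eq:mass} and a binomial
tail bound, with probability $1-o(1)$ at most $CT_1\ell^{d-1}$ sites are ever
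moved. Call the intersection of these events $\Omega$. On $\Omega$,
Corollary~\ref{cor:stab} gives
\begin{equation}\label{eq:growth}
 |\varphi_k(x)|\le CT_1^{1/(d-1)}\ell+|x|/4\qquad(x\in\T,\ k\le n).
\end{equation}

Define the defect along a line by
\[
 \Delta_k(y)=\psi_k(\ell_k',y)-\psi_k(-\ell_k',y)\ge0 .
\]
Say that step $k$ \emph{succeeds} if $\Delta_k(y_{k+1})\le\epsilon_k\ell$.

(3) \emph{A competitor with slope one on $U_k$.} Write $\varphi=\varphi_{k-1}$,
$\psi=\psi_{k-1}$, $r=r_k$ and $m=\min_{U_k}\psi$. Let $H=\{\ell_k\}\times B_k$ be
the right end of the tube. Put
\[
 g=\max\{\varphi,\ \ell_k-m-\dist(\cdot,H)\},\qquad h=g-\varphi .
\]
Then $g$ is $1$-Lipschitz and equals $s-m$ on $U_k$. Comparing with the nearest
point of $H$ shows that $0\le h\le\osc_{U_k}\psi\le C\ell$.

If $h(x)>0$, then $\varphi(x)<\varphi(0)+C\ell-|x|$. On $\Omega$, the support of
$h$ therefore lies in $B(0,A\ell)$, by \eqref{eq:growth} and the choice of $C_0$.
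For $k=1$ it lies in $B(0,C\ell)$, by the bound on $\varphi_0$.

Now let $k\ge2$, and suppose that step $k-1$ succeeded. We show that the support
of $h$ is thin. Let $a^\pm=(\pm\ell_{k-1}',y_k)$ and
$\tau=\ell_{k-1}'-\ell_k=2^{-k-1}\ell$. We have $\psi(a^+)-\psi(a^-)\le r^2/\ell$.
By \eqref{eq:psi}, the oscillation of $\psi$ on $U_k\cup\{a^+\}$ is at most
$\Lambda=2r^2/\tau$.

Suppose $h(x)>0$, and let $b\in H$ be nearest to $x$. Then
$\varphi(x)+|x-b|<\ell_k-m$. Also $\varphi(x)\ge\varphi(a^+)-|x-a^+|$ and
$|a^+-b|\le\tau+\Lambda$. For $p=b-x$ and $q=a^+-b$, these inequalities give
$|p|+|q|-|p+q|\le2\Lambda$. With $\hat p,\hat q$ the corresponding unit vectors,
\[
 |p|\,|q|\,|\hat p-\hat q|^2=(|p|+|q|)^2-|p+q|^2\le4\Lambda(|p|+|q|).
\]
Now $|q|\ge\tau$, the $y$-component of $\hat q$ has length at most $r/\tau$, and
$|p|+|q|\le C(\ell+|x|)$. Consequently
\begin{equation}\label{eq:thin}
 h\le C2^k\epsilon_{k-1}\ell,\qquad\text{and}\qquad
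 |y-y_k|\le C2^kr_k(1+|x|/\ell)\ \text{ wherever }h(x)>0 .
\end{equation}

(4) \emph{All steps succeed with high probability.} By optimality,
$\langle\nu_k,\varphi_k-g\rangle\ge0$ and
$\langle\nu_{k-1},\varphi_{k-1}-\varphi_k\rangle\ge0$. Adding these gives
\[
 \langle\nu_k-\nu_{k-1},g-\varphi_k\rangle\le-\langle\nu_{k-1},h\rangle .
\]
The measures $\nu_k-\nu_{k-1}$ and $\eta_k$ have total mass zero and are supported
in $U_k$, where $g-\varphi_k=\psi_k-m$. Thus
\begin{equation}\label{eq:var}
 \langle\eta_k,\psi_k\rangle\le
 |\langle\xi_k-\xi_{k-1},\psi_k\rangle|+|\langle\xi_{k-1},h\rangle|
 +\sum_{j<k}|\langle\eta_j,h\rangle| .
\end{equation}
By monotonicity in $s$, the left side is at least
$2^{-k-3}T_k\int_{B_k}\Delta_k$.

We bound the right side on the event that $\Omega$ holds and the earlier steps
succeeded. The function $\sum_{j<k}|\eta_j|$ is at most $2T_{k-1}/\ell$ and is
supported in $B(0,4\ell)$. By \eqref{eq:thin}, the last term is therefore at most
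$C^kT_{k-1}\epsilon_{k-1}\ell r_k^{d-1}$. It is absent for $k=1$.

For the first two terms, subtract a constant so that $|\psi_k|\le C\ell$ on $U_k$.
By part~(3), both $U_k$ and the support of $h$ are covered by a family of grid
cubes of side $r_k$ that depends only on $y_k$. The total volume of these cubes is
at most $C^kA^d\ell r_k^{d-1}$, and at most $C\ell^d$ when $k=1$. On each cube, or
on its intersection with $U_k$, inequality \eqref{eq:dudley} bounds the expected
supremum over all test functions by
\[
 C(r_k^d+\ell r_k^{d/2})\le Cr_k^d .
\]
So the first two terms are dominated by a random variable whose mean is at most
$C$ times that total volume.

The point $y_{k+1}$ is uniform on $B_k$, independently of the first $k$ steps.
Also $T_{k-1}\epsilon_{k-1}\le A^d\epsilon_{k-1}^{-0.1}$ for $k\ge2$. Markov's
inequality now gives, for every $k\ge1$,
\[
 \Prob(\Omega\text{ holds and step $k$ is the first to fail})
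 \le C^k(\epsilon_k/\epsilon_{k-1})^{0.1}.
\]
These ratios decay doubly exponentially. Fix $\epsilon_*$ so small that the bounds
sum to at most $\theta$.

(5) \emph{A long cell.} Suppose step $n$ succeeds. By \eqref{eq:psi}, the
oscillation of $\psi_n$ on $V=[-\ell/2,\ell/2]\times B(y_n,2r_n)$ is at most
$Cr_n^2/\ell$. Assume that every cell has radius at most $\delta\ell$, where
$\delta$ is small and depends only on $d$.

Let $X=(s_0,y_0)$ be a site in $U=[-\ell/4,0]\times B_n$, and let $x=(s,y)\in V$
belong to its cell. By \eqref{eq:ray}, $\psi_n(X)-\psi_n(x)=|x-X|-(s-s_0)$. Hence
\[
 |y-y_0|^2\le2|x-X|\,(\psi_n(X)-\psi_n(x))\le C\delta r_n^2 .
\]
Since the cell is star-shaped, it cannot leave $V$. The cells of all sites in $U$
thus lie in a cylinder of volume at most $(1+C\sqrt\delta)|U|$. But the intensity
of sites in $U$ is at least $1+T_n/\ell_n\ge17/16$. So with probability $1-o(1)$
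there are at least $33|U|/32$ of them, each with a cell of volume one. For small
$\delta$ this is a contradiction.

Therefore, after step $n$, some cell has radius greater than $\delta\ell$ with
probability at least $1-\theta-o(1)$.

(6) \emph{Removing the perturbation.} Fix the tubes. By \eqref{eq:cost},
$\int\eta^2\le C(\epsilon_*)\ell^{d-2}$. Take $\ell=c'(\log N)^{1/(d-2)}$, with
$c'=c'(\epsilon_*)$ so small that $\exp(\int\eta^2)\le\sqrt N$.

Choose $J\ge cN/\ell^d$ translates $\eta(\cdot-x_j)$ with disjoint supports. The
corresponding likelihood ratios with respect to a uniform sample are
$Z_j=\prod_i(1-\eta(X_i-x_j))$. They satisfy $\E Z_j=1$, $\E Z_jZ_{j'}=1$ for
$j\ne j'$, and
\[
 \E Z_j^2=\Big(1+\frac1N\int\eta^2\Big)^N\le\sqrt N .
\]
Hence $\E|J^{-1}\sum_jZ_j-1|\le(\sqrt N/J)^{1/2}\to0$, uniformly in the tubes.

The existence of a cell of radius greater than $\delta\ell$ is a
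translation-invariant event. So its probability is the same for all $J$
translates, and it differs by $o(1)$ from its probability under a uniform sample.
Average over the tubes and divide lengths by $L$. This proves the theorem with
$c_\theta=\delta c'$.
\end{proof}

\end{document}
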